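# The value of a wave in experiments for policy choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

An experimenter compares $k\ge2$ treatments with binary outcomes in $T$ waves and then implements one of them. The success rates are independent draws from a common $Beta(\alpha,\beta)$ prior. I find the smallest sample size at which prior expected policy regret can be brought down to $\epsilon$. The result holds for all $k$, all $T$ and all small $\epsilon$, up to constants that depend only on the prior. When $k\ge\epsilon^{-\beta}$, coming within a sufficiently large constant factor of the fully sequential sample size takes $\log\log(1/\epsilon)/|\log\beta|+O(1)$ waves if $\beta\ne1$. It takes order $\log(1/\epsilon)$ waves if $\beta=1$, as under the uniform prior. Two further results concern the uniform prior, fixed $T$, $M$ units and $k=M^{\gamma+o(1)}$. For $\frac{T-1}{T}<\gamma<\frac{T}{T+1}$, optimal regret is asymptotic to $\frac12(kT/M)^T$. For $\gamma>\frac{T}{T+1}$, exploration sampling with equal waves misses the optimum by a power of $M$.

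KEYWORDS: EXPERIMENTAL DESIGN, POLICY CHOICE, BAYESIAN REGRET, BATCHED EXPERIMENTS, LOWER BOUNDS

## 1 Introduction

An organization testing many versions of a program has to decide how many participants to recruit and how often to stop and wait for outcomes. Each additional wave delays implementation, but lets later participants be directed to the promising versions. How many participants is a wave worth?

Kasy and Sautmann (2019) provide a model in which to ask this question. Outcomes are binary, priors are independent Beta distributions with the uniform prior as default, and only the policy chosen at the end matters for welfare. The optimal design solves a dynamic program. Because that program is costly to solve, they propose a heuristic, exploration sampling, whose performance in their simulations improves with the number of waves. They give no optimality guarantee for a finite number of waves.

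This paper determines how well any design can do in their model when the prior is the same for all treatments. Theorem 1 gives the sample size required for expected regret $\epsilon$. For the uniform prior and $T\le\log(1/\epsilon)$, it is within absolute constant factors of
$$\frac1\epsilon+\min\Big(k,\frac1\epsilon\Big)\cdot T\,\epsilon^{-1/T}.$$
The lower bound allows wave sizes to depend on the data. The matching design fixes them in advance.

The uniform prior turns out to be a critical case. With many treatments, it calls for exponentially more waves than any fixed Beta prior with $\beta\neq1$. For this prior, Theorem 2 also finds the exact asymptotic value of the dynamic program over a range of $k$, and Proposition 1 shows that exploration sampling can be improved by a power of the sample size above that range.

Much of the work following Kasy and Sautmann concerns exponential rates at a fixed parameter. Ariu et al. (2021) correct the rate claimed for exploration sampling; see also Imbens et al. (2025) and Li and Wan (2026). For regret averaged over the prior, the closest result is that of Komiyama et al. (2024). For fixed $k$, they show that optimal regret is of order $1/M$ and that two stages attain the optimal constant. Corollary 1 below shows that, under the uniform prior, two waves achieve this order exactly when $k=O(\sqrt M)$. Carpentier and Valko (2015) obtain rates, up to logarithmic factors, for infinitely many treatments and no limit on the number of waves.

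Limits on adaptivity have been studied under other criteria. Agarwal et al. (2017) show that order $\log^*k$ rounds are necessary and sufficient for worst-case optimal identification of the best treatment. Tao et al. (2019) prove nearly logarithmic lower bounds on rounds for instance-dependent guarantees. Their hard instances have many scales of comparable cost, which is also the mechanism at $\beta=1$ here. My schedules resemble the grids of Perchet et al. (2016) and Gao et al. (2019) for in-sample regret. I also borrow elimination by rank from Audibert et al. (2010), screening by success runs from Berry et al. (1997), and the emphasis on near ties from Lai (1987) and Komiyama et al. (2024). To my knowledge, matching bounds on Bayesian policy regret that are uniform in the numbers of treatments and waves are new.

## 2 Setup

**Treatments and outcomes.** There are $k\ge2$ treatments. Given $\boldsymbol\theta$, outcomes are independent, and treatment $d$ succeeds with probability $\theta^d$. The $\theta^d$ are i.i.d. $Beta(\alpha,\beta)$, with $\alpha,\beta>0$. I work with the failure rates $u^d=1-\theta^d$. The prior probability that $u^d\le v$ is of order $v^\beta$, so $\beta$ measures how rare excellent treatments are.

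**Designs.** In wave $t=1,\dots,T$, a design assigns $n_t^d\ge0$ units to treatment $d$. The assignment, including the size of the wave, may depend on earlier waves and on a randomization device. Write $m_t^d=\sum_{t'\le t}n_{t'}^d$. A design has *budget* $M$ if $\sum_d m_T^d\le M$ always holds.

**Policy choice and regret.** After wave $T$, a treatment $d^*$ is chosen. Its *regret* is
$$E\big[\max_d\theta^d-\theta^{d^*}\big],$$
where the expectation includes the prior. Choosing the highest posterior mean is optimal, so an upper bound for any other choice rule also applies to that one.

Let $R^*(k,M,T)$ be the smallest regret with budget $M$ and $T$ waves. This is the value of Kasy and Sautmann's dynamic program, expressed as regret and optimized over wave sizes. Define
$$M^*(k,T,\epsilon)=\min\{M:R^*(k,M,T)\le\epsilon\}.$$
The fully sequential benchmark is $M^*(k,\infty,\epsilon)=\min_TM^*(k,T,\epsilon)$.

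**Constants.** Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,\beta)$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

## 3 Exploration sampling

Let $p_t^d$ be the posterior probability, before wave $t$, that $d$ is optimal. Expected Thompson sampling assigns the share $p_t^d$ to treatment $d$. Exploration sampling assigns a share proportional to $p_t^d(1-p_t^d)$. In both cases I assume that each resulting number of units is rounded up or down. These shares limit how quickly observations can accumulate on any one treatment.

**Proposition 1** *Consider the uniform prior and $T$ waves of size $N$. If $k\ge16(2+8N/k)^T$, then exploration sampling and expected Thompson sampling both have regret at least $\frac18(2+8N/k)^{-T}$.*

The proof is in Appendix A.5. For fixed $T$ and $k=N$, the regret of these algorithms stays bounded away from zero as $N$ grows. The next section achieves order $N^{-T/(T+1)}$.

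## 4 Graded screening

The following design, which I call *graded screening*, aims at regret of order $1/x$. Given $x\ge\max(2,2^{1/\beta})$, put
$$K=\min(k,\lfloor x^\beta\rfloor),\qquad X=K^{1/\beta},\qquad \rho=x/X\ge1 .$$
The design uses a constant $A\geq1$ and powers of two $1=\ell_0<\ell_1<\dots<\ell_r\le X$, where $0\le r\le T-1$. Both are chosen in Appendix A.3. Let $\kappa_t=K\ell_t^{-\beta}\ge1$, and break all ties by label.

1. Keep the first $K$ treatments and ignore the others.
2. In wave $t=1,\dots,r$, bring each remaining treatment to $\ell_t$ observations. Retain the $\lceil A\kappa_t+\sqrt\rho\,\rceil$ treatments with the fewest failures, or all of them if fewer remain.
3. Rank the remaining treatments, the *finalists*, from fewest to most failures. In wave $r+1$, give $\lceil x(1+j/\kappa_r)^{-2}\rceil$ new observations to the finalist of rank $j$. Choose the finalist with the lowest failure frequency in this wave.

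All wave sizes are nonrandom.

**Heuristic motivation.** After $\ell$ observations each, a fraction of order $\ell^{-\beta}$ of the treatments still have perfect records. The experimenter cannot tell which of these is the excellent one. Advancing all of them from $\ell_{t-1}$ to $\ell_t$ observations takes about $K\ell_t\ell_{t-1}^{-\beta}$ units. Regret $1/x$ requires about $x$ observations on the closest contenders. The best schedule should therefore minimize $\sum_t\ell_t\ell_{t-1}^{-\beta}$ subject to reaching $x$. Grading the last wave by rank protects against an unlucky start by the best treatment, at the cost of only a constant factor.

### 4.1 The optimal sample size

Let $S_T=1+\beta+\dots+\beta^{T-1}$. For $x\ge1$, define
$$\varphi_T(x)=\begin{cases}x^{1/S_T}&\text{if }\beta\ne1,\\[2pt] \min_{t\in\{1,\dots,T\}}\ t\,x^{1/t}&\text{if }\beta=1.\end{cases}$$

**Theorem 1** *Consider the setting of Section 2. There is an $\epsilon_0>0$, depending only on $(\alpha,\beta)$, such that for all $k\ge2$, $T\ge1$ and $0<\epsilon\le\epsilon_0$,*
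$$M^*(k,T,\epsilon)\asymp\frac1\epsilon+\min(k,\epsilon^{-\beta})\,\varphi_T(1/\epsilon).$$
*Graded screening attains the upper bound.*

Appendix A gives four lemmas before the main proof. Lemma 1 bounds the cost of sampling a good treatment by the cost of sampling the inferior treatments that imitate it. Lemma 2 solves the scheduling problem. Lemmas 3 and 4 control errors in screening and in the final comparison. The lower bound then has two cases, according to whether the main difficulty is resolving near ties or finding an excellent treatment.

**A fixed number of waves.** Inverting Theorem 1 gives the order of optimal regret.

**Corollary 1** *Fix $T$. For all sufficiently large $M$ and all $k\ge2$, with constants that may also depend on $T$,*
$$R^*(k,M,T)\asymp\max\Big\{\frac1M,\ \min\Big\{\Big(\frac kM\Big)^{S_T},\ M^{-S_T/S_{T+1}}\Big\}\Big\}.$$

Thus regret of order $1/M$ is attainable exactly when $k=O(M^{1-1/S_T})$. For the uniform prior there are three regimes.

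| Number of treatments | Order of optimal regret |
|---|---|
| $k\le M^{(T-1)/T}$ | $1/M$ |
| $M^{(T-1)/T}\le k\le M^{T/(T+1)}$ | $(k/M)^T$ |
| $k\ge M^{T/(T+1)}$ | $M^{-T/(T+1)}$ |

If $k=M^{\gamma+o(1)}$ with $\gamma>T/(T+1)$, Proposition 1 puts the regret of exploration sampling with equal waves at no less than $M^{-T\max(1-\gamma,0)-o(1)}$. This exceeds the optimum by a power of $M$. Inside the middle regime, the optimal constant can be found as well.

**Theorem 2** *Consider the uniform prior and fix $T\ge1$. Suppose that $M\to\infty$ and $\log k/\log M\to\gamma$, where $\frac{T-1}T<\gamma<\frac T{T+1}$. Then*
$$R^*(k,M,T)=\Big(\frac12+o(1)\Big)\Big(\frac{kT}{M}\Big)^T,$$
*and waves of equal size attain this value.*

In this regime, each wave of size $N$ contributes a factor $k/N$ to regret. Choosing wave sizes adaptively brings no first-order gain.

**Many treatments.** Since the constants in Theorem 1 do not depend on $T$, the theorem also identifies how many waves are needed to compete with a fully sequential experiment.

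**Corollary 2** *Suppose that $k\ge\epsilon^{-\beta}$. Fix a sufficiently large constant $\Lambda$, and let $T^*$ be the smallest $T$ with $M^*(k,T,\epsilon)\le\Lambda M^*(k,\infty,\epsilon)$. As $\epsilon\to0$, with constants that may depend on $\Lambda$:*

1. *If $\beta\ne1$, then $T^*=\log\log(1/\epsilon)/|\log\beta|+O(1)$.*
2. *If $\beta=1$, then $T^*\asymp\log(1/\epsilon)$.*

For $\beta>1$, most of the sequential budget goes to early screening. For $\beta<1$, most goes to the last comparisons. At $\beta=1$, every doubling of the number of observations costs about the same, so there is no cheap stretch that can be compressed into a few waves.

## 5 Scope and extensions

**Equal waves.** Any design with nonrandom wave sizes can be padded to equal waves at a cost of at most a factor $T$. Corollary 1 therefore also holds when waves must be equal.

**Other priors.** The results concern regret averaged over a common Beta prior. When $k$ is large, such a prior puts the best success rate close to one, and the proofs use this. They do not cover success rates bounded away from one, priors that differ across treatments, or budgets imposed only in expectation.

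## A Proofs

Give each treatment an infinite list of outcomes, i.i.d. given its failure rate, which the design reads in order. Let $f$ and $F$ be the prior density and distribution function of a failure rate. Then $f(u)\asymp u^{\beta-1}$ on $(0,3/4]$ and $F(v)\asymp v^\beta$ on $[0,1]$.

The minimum $u^\circ$ of $K$ prior draws satisfies $P(u^\circ>v)\le e^{-cKv^\beta}$. Hence, for every $p>0$,
$$E\big[(K^{1/\beta}u^\circ)^p\big]\le C_p. \tag{A.1}$$
I also use the standard bound $E(1+B)^p\le C_p(1+EB)^p$ for a binomial variable $B$.

The function $\varphi_T(x)$ is nondecreasing in $x$ and nonincreasing in $T$. It satisfies $\varphi_T(\lambda x)\le\lambda\varphi_T(x)$ for $\lambda\ge1$.

### A.1 The cost of sampling a good treatment

**Lemma 1** *Let $P_0$ and $P_1$ be distributions of the failure rates. Suppose that $u^d$ is independent of the other rates under both, and that the other rates have the same law under both. For every design,*
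$$E_0[m_T^d]\ \ge\ E_1\Big[\sum_tn_t^d\,g(m_{t-1}^d)\Big] \tag{A.2}$$
*in each of the following cases.*

1. *Under $P_0$, $u^d$ follows the prior. Under $P_1$, it follows the prior conditioned on $u^d\le w$. Here $g(m)=E(1-u)^m\ge c(1+m)^{-\beta}$.*
2. *Under $P_0$, $u^d$ follows the prior conditioned on $u^d>a$. Under $P_1$, it equals $a\in(0,1)$. Here*
$$g(m)=g_a(m)=E\Big[\Big(\frac{1-u}{1-a}\Big)^m\,\Big|\,u>a\Big].$$
*If $a(1+m)\le1/4$, then $g_a(m)\ge c(1+m)^{-\beta}$. For the uniform prior, $g_a(m)=1/(1+m)$ for all $a$ and $m$.*

**Proof:** Consider a history up to and including the assignment for wave $t$, in which $d$ has $j$ failures in $m$ observations. Its probabilities under $P_0$ and $P_1$ differ only through the factors $E_i[(u^d)^j(1-u^d)^{m-j}]$, $i=0,1$. It suffices to show that the ratio of these factors is at least $g(m)$. Multiplying by $n_t^d$ and summing over histories and waves then gives (A.2).

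In case 1, the ratio is $F(w)/P(u\le w\mid j,m)$. The posterior is stochastically increasing in $j$, so the denominator is at most $P(u\le w\mid0,m)\le F(w)/g(m)$.

In case 2, for $u>a$,
$$\frac{u^j(1-u)^{m-j}}{a^j(1-a)^{m-j}}\ge\Big(\frac{1-u}{1-a}\Big)^m.$$

Both lower bounds on $g$ follow by restricting to $\frac1{4(1+m)}<u\le\frac1{2(1+m)}$, where $(1-u)^m\ge1/2$. Under the uniform prior, $(1-u)/(1-a)$ is uniform on $(0,1)$ given $u>a$, which proves the last claim. □

Call a sequence of positive numbers $1=\ell_0,\ell_1,\dots,\ell_s$, with $s\ge1$, a *ladder*. It has $s$ steps, height $\ell_s$, and cost $\sum_{t=1}^s\ell_t\ell_{t-1}^{-\beta}$.

**Lemma 2**

1. *A ladder with at most $T$ steps and height at least $x\ge1$ costs at least $\varphi_T(x)$.*
2. *For $x\ge2$, some such ladder consists of strictly increasing powers of two and costs at most $C\varphi_T(x)$.*
3. *For $T\ge2$ and $x,x'\ge2$, we have $\varphi_T(x)\le C\varphi_{T-1}(x')+x\,(x')^{-\beta}$.*
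4. *For integers $0=m_0\le\dots\le m_T$ with $m_T\ge1$,*
$$\sum_t(m_t-m_{t-1})(1+m_{t-1})^{-\beta}\ge c\,\varphi_T(1+m_T).$$

**Proof:** Write $b_t=\ell_t\ell_{t-1}^{-\beta}$, so that $\ell_s=\prod_tb_t^{\beta^{s-t}}$. Then $\max_tb_t\ge x^{1/S_s}\ge x^{1/S_T}$. When $\beta=1$, the inequality of arithmetic and geometric means gives $\sum_tb_t\ge sx^{1/s}$. This proves claim 1.

For claim 2, when $\beta=1$ start from the best geometric ladder. When $\beta\ne1$, let $\omega_t=\beta^{T-t}/S_T$. These weights form a truncated geometric distribution, so their entropy $H=-\sum_t\omega_t\log\omega_t$ is bounded uniformly in $T$. The choice $b_t=e^H\omega_tx^{1/S_T}$ gives height $x$ and cost $e^Hx^{1/S_T}$.

Now round each term up to the form $2^j$ with $j\in\mathbb Z$, which at most doubles the cost. Keep only $\ell_0$ and the terms that exceed all earlier terms. The new predecessor of a kept term is at least its old predecessor, so the cost does not increase. The last kept term is at least $x$.

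For claim 3, append $x$ to the ladder from claim 2 for $(T-1,x')$, and apply claim 1.

For claim 4, go through the numbers $1+m_t$. Keep the first, and then each one that is at least twice the last one kept. This gives a ladder of height greater than $(1+m_T)/2$. The waves between consecutive kept values $\ell$ and $\ell'$ contribute at least
$$(\ell'-\ell)(2\ell)^{-\beta}\ge2^{-1-\beta}\ell'\ell^{-\beta}$$
to the sum. Claim 1 completes the proof. □

### A.2 Errors in screening and comparison

**Lemma 3** *Draw $K$ treatments from the prior, and denote the best by $\circ$. Let $n$ be an integer with $1\le n\le K^{1/\beta}$, and put $\kappa=Kn^{-\beta}$. Let $z^d$ count the failures among the first $n$ outcomes of $d$. Define*
$$G_j=\{d:z^d\le j\},\qquad Q=|G_{z^\circ}|,\qquad D=\max_{d\in G_{z^\circ}}u^d .$$

1. *For all $p>0$ and $j\ge0$, $E|G_j|^p\le C_p\big((1+j)^\beta\kappa\big)^p$.*
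2. *$EQ^8\le C\kappa^8$ and $ED^2\le C\kappa^{1/2}n^{-2}$.*
3. *For each $p>0$ there is an $A\geq1$, depending only on $(p,\alpha,\beta)$, with $P(Q>A\kappa)\le C_p\kappa^{-p}$.*

**Proof:** Since $\mathbf 1(z\le j)\le e^{1-z/(1+j)}$,
$$P(z^d\le j\mid u^d)\le e\cdot\exp\Big(-\frac{nu^d}{2(1+j)}\Big).$$
The bound $F(v)\le Cv^\beta$ implies $Ee^{-\lambda u}\le C\lambda^{-\beta}$ for all $\lambda>0$. Because $u^4e^{-\lambda u}\le C\lambda^{-4}e^{-\lambda u/2}$, it also implies $E[u^4e^{-\lambda u}]\le C\lambda^{-\beta-4}$. Therefore
$$E|G_j|\le C(1+j)^\beta\kappa,\qquad E\sum_{d\in G_j}(u^d)^4\le C(1+j)^{\beta+4}\kappa n^{-4}.$$
As $|G_j|$ is binomial and $\kappa\ge1$, claim 1 follows.

Given the failure rates, $z^\circ$ is binomial with mean $nu^\circ$. By (A.1), each of its moments is bounded, so $P(z^\circ=j)\le C_q(1+j)^{-q}$ for every $q$. Split according to the value of $z^\circ$ and apply Cauchy–Schwarz:
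$$EQ^8\le\sum_j\big(E|G_j|^{16}\big)^{1/2}P(z^\circ=j)^{1/2},\qquad ED^2\le\sum_j\Big(E\sum_{d\in G_j}(u^d)^4\Big)^{1/2}P(z^\circ=j)^{1/2}.$$
Taking $q$ large gives claim 2.

For claim 3, fix an integer $j\ge\beta p$. By (A.1), $P(z^\circ\ge j)\le E(nu^\circ)^j\le C_p\kappa^{-p}$. For large enough $A$,
$$P(|G_j|>A\kappa)\le\exp\big((e-1)E|G_j|-A\kappa\big)\le e^{-\kappa}.$$
Adding the two bounds proves the claim. □

**Lemma 4** *Let $\hat a$ and $\hat b$ be failure frequencies from independent samples, each of size at least $m$, with true rates $0<a<b<1$. Then*
$$P(\hat b\le\hat a)\le2\exp\Big(-\frac{m(b-a)^2}{8b(1-a)}\Big).$$

**Proof:** One of the two frequencies must reach the midpoint of $[a,b]$. On this interval, the second derivative of the Bernoulli divergence in its first argument is at least $1/(b(1-a))$. Apply Chernoff's bound to each sample. □

### A.3 Proof of Theorem 1 and its corollaries

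Let $v=v_0k^{-1/\beta}$, where the constant $v_0\le1/8$ is small enough that $kF(v)\le1/2$. For $y\ge1/v$, put
$$W(y)=\min\{\varphi_T(y),\ \varphi_{T-1}(1/(4v))\},$$
omitting the second term if $T=1$.

**Step 1: with a small budget, the second-best treatment usually receives fewer than $y$ observations.**

Fix $0<b<a\le v$ and a treatment $j$. For $i\ne j$, let $P^{ij}$ be the law under which $u^j=b$, $u^i=a$, and all other rates follow the prior conditioned on exceeding $a$. Apply case 2 of Lemma 1. The comparison law $P_0$ is the same for every $i$, so
$$\sum_{i\ne j}E^{ij}\Big[\sum_tn_t^i\,g_a(m_{t-1}^i)\Big]\le M. \tag{A.3}$$

Suppose that $m_T^i\ge y$. Let $s$ be the first wave with $1+m_s^i>1/(4v)$, or $s=T$ if there is none. For $t\le s$, Lemma 1 gives $g_a(m_{t-1}^i)\ge c(1+m_{t-1}^i)^{-\beta}$. By claim 4 of Lemma 2, the sum inside the expectation is at least $c\varphi_{T-1}(1/(4v))$ if $s<T$, and at least $c\varphi_T(y)$ if $s=T$.

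Hence $\sum_{i\ne j}P^{ij}(m_T^i\ge y)\le CM/W(y)$. The left side is zero if $M<y$. Thus there is a constant $c_0$ such that
$$M<\max\{y,\ c_0kW(y)\} \tag{A.4}$$
implies $\frac1{k-1}\sum_{i\ne j}P^{ij}(m_T^i<y)\ge3/4$.

**Step 2: under (A.4), regret is at least $c_1/y$ for a constant $c_1\le1$.**

Let $h_0=\frac1{16}\sqrt{v/y}\le v/16$. Take $b\in[v/2,3v/4]$ and $0<h\le h_0$. Let $P_+$ be $P^{ij}$ with $a=b+h$. Obtain $P_-$ from $P_+$ by changing only $u^i$, to $b-h$.

The Bernoulli divergence from $b+h$ to $b-h$ is at most
$$\frac{(2h)^2}{(b-h)(1-b+h)}\le\frac{32h^2}v.$$
By Pinsker's inequality, the two laws of the first $\lfloor y\rfloor$ outcomes of $i$ are within $1/4$ in total variation. The event $\{d^*=j,\ m_T^i<y\}$ does not depend on later outcomes of $i$. Therefore
$$P_+(d^*\ne j)+P_-(d^*=j)\ge P_+(m_T^i<y)-\tfrac14 .$$
By Step 1, the right side averages to at least $1/2$ over $i$. Each error on the left costs at least $h$.

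Now integrate over $(b,h)$ and sum over ordered pairs $(i,j)$. Under $P_+$ the two best treatments are $j$ and $i$, in that order, and under $P_-$ the order is reversed. Each parameter vector is therefore counted at most twice. The prior densities at $b$ and $b\pm h$ are at least $cv^{\beta-1}$. The other $k-2$ rates all exceed $b+h$ with prior probability at least $1/2$. Regret is consequently at least
$$c\,k^2\,v^{2\beta-2}\cdot v\cdot h_0^2\ \ge\ c\,k^2v^{2\beta}/y\ \ge\ c_1/y .$$

**Step 3: the lower bound.**

Consider a design with regret at most $\epsilon$. Put $x=1/\epsilon$ and $y=c_1x/2$.

Suppose first that $y\ge1/v$. By Step 2, (A.4) fails, so $M\ge cx$ and $M\ge ckW(y)$. We have $\varphi_T(x)\le C\varphi_T(y)$. For $T\ge2$, claim 3 of Lemma 2 also gives
$$k\varphi_T(x)\le Ck\varphi_{T-1}(1/(4v))+Cx.$$
Whichever term defines $W(y)$, it follows that $x+k\varphi_T(x)\le CM$.

Suppose instead that $y<1/v$. Then $k^{-1/\beta}\le C\epsilon$, so (A.1) gives $Eu^{d^*}\le C_1\epsilon$ for a constant $C_1$. The posterior mean of $u^d$ is at least $\beta/(\alpha+\beta+m_T^d)$. By two applications of Markov's inequality, with probability at least $1/2$,
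$$u^{d^*}\le w:=4C_1\epsilon\qquad\text{and}\qquad\alpha+\beta+m_T^{d^*}\ge\beta/w .$$
For small $\epsilon_0$, the second inequality gives $m_T^{d^*}\ge cx\ge1$, and hence $M\ge cx$. Case 1 of Lemma 1 and claim 4 of Lemma 2 now yield
$$F(w)M\ \ge\ c\,E\sum_d\mathbf 1(u^d\le w)\sum_tn_t^d(1+m_{t-1}^d)^{-\beta}\ \ge\ c\,\varphi_T(x),$$
where the last inequality keeps only the term $d=d^*$. Since $F(w)\le Cx^{-\beta}$, we get $M\ge cx^\beta\varphi_T(x)$. The lower bound holds in both cases.

**Step 4: graded screening uses at most $C(x+K\varphi_T(x))$ units.**

From here on, $x$ is the precision parameter of Section 4. Let $A$ be the constant from claim 3 of Lemma 3 for $p=13+4/\beta$.

Take the ladder from claim 2 of Lemma 2 and remove its last term. Cap the remaining terms at the largest power of two not exceeding $X$, and delete repetitions. This defines $\ell_0<\dots<\ell_r\le X$, with $r\le T-1$. Either $\ell_r$ is the original penultimate term, or $\ell_r>X/2$. Hence
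$$\sum_{t=1}^r\kappa_{t-1}\ell_t+x\kappa_r\le CK\varphi_T(x)+2^\beta x .$$
Wave $t\le r$ has at most $((A+1)\kappa_{t-1}+\sqrt\rho)\,\ell_t$ units, and $\sqrt\rho\sum_t\ell_t\le2X\sqrt\rho\le2x$. The last wave has at most $x\kappa_r+(A+1)\kappa_r+\sqrt\rho\le Cx\kappa_r$ units. Adding these bounds proves the step.

**Step 5: discarding treatments costs at most $C/x$ in regret.**

Let $\circ$ be the best of the first $K$ treatments. If $K<k$, then $X\ge cx$, so ignoring the other treatments costs at most $Eu^\circ\le C/x$.

Suppose that $\circ$ is dropped after wave $t$. Use Lemma 3 with $n=\ell_t$, applied to the outcome lists of all $K$ treatments. Every retained treatment belongs to $G_{z^\circ}$, as does $\circ$. Thus $Q>A\kappa_t+\sqrt\rho$, and the eventual choice has failure rate at most $D$.

Lemma 3 and Markov's inequality give
$$P(Q>A\kappa_t+\sqrt\rho)\le C\min\{\kappa_t^{-p},\ \kappa_t^8\rho^{-4}\}\le C\kappa_t^{4-p/2}\rho^{-2}.$$
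Lemma 3 also gives $(ED^2)^{1/2}\le C\kappa_t^{1/4+1/\beta}/X$. By Cauchy–Schwarz, the loss on this event is at most
$$C\kappa_t^{9/4+1/\beta-p/4}/(X\rho)=C/(\kappa_tx).$$
The $\ell_t$ are distinct powers of two not exceeding $X$, so $\sum_t\kappa_t^{-1}=\sum_t(\ell_t/X)^\beta\le C$. The total loss is at most $C/x$.

**Step 6: the last wave costs at most $C/x$ in regret.**

It remains to bound $E[(u^{d^*}-u^\circ)\mathbf 1(\circ\text{ is a finalist})]$. Fix treatments $i\ne d$, and condition on $u^i=a<b=u^d$. Put
$$\delta=\frac{(b-a)^2}{b(1-a)}.$$
When both are finalists, let $Z=(1+j/\kappa_r)^2$, where $j$ is the larger of their ranks. Then $1\le Z\le C\rho$, and each receives at least $x/Z$ new observations. By Lemma 4, the conditional probability that $d$ does at least as well as $i$ is at most
$$2e^{-x\delta/(16Z)}\cdot e^{-x\delta/(16Z)}\le Ce^{-cX\delta}\,Z^2\,(1+x\delta)^{-2}. \tag{A.5}$$

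If $r=0$, then $Z\le4$. Otherwise, let $J$ be the larger of the two failure counts among the first $\ell_r$ outcomes. Both ranks are at most $2+B$, where $B$ counts the other treatments with at most $J$ such failures. Those treatments are independent of $J$. Claim 1 of Lemma 3 and the binomial moment bound give
$$E\big[(1+(2+B)/\kappa_r)^8\mid a,b\big]\le C\,E[(1+J)^{8\beta}\mid a,b]\le C(1+Xb)^{8\beta}.$$
The conditional probability that $i=\circ$ is $(1-F(a))^{K-2}\le Ce^{-c(Xa)^\beta}$. By Cauchy–Schwarz, for every $r\ge0$,
$$E\big[Z^2\,\mathbf 1(i=\circ,\text{ both are finalists})\mid a,b\big]\le Ce^{-c(Xa)^\beta}(1+Xb)^{4\beta}.$$
Either $a\ge b/2$ or $\delta\ge b/4$. The product of this bound with $e^{-cX\delta}$ is therefore at most $C(1+Xb)^{-2\beta-1}$. Using (A.5) and summing over pairs, the loss is at most
$$CK^2\iint_{a<b}\frac{f(a)f(b)}{(1+Xb)^{2\beta+1}}\cdot\frac{b-a}{(1+x\delta)^2}\,da\,db. \tag{A.6}$$

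For $\xi,w>0$,
$$\int_0^w(w-h)^{\xi-1}\frac{h}{(1+xh^2/w)^2}\,dh\le C_\xi\frac{w^\xi}x. \tag{A.7}$$
Indeed, on $h\le w/2$ the first factor is at most $C_\xi w^{\xi-1}$, and the second integrates to at most $w/(2x)$. On $h>w/2$, the second factor is at most $2/x$.

Recall that $K^2=X^{2\beta}$. On the region $b\le3/4$, apply (A.7) with $h=b-a$, $w=b$ and $\xi=\beta$. This part of (A.6) is at most
$$\frac{CX^{2\beta}}x\int_0^\infty\frac{b^{2\beta-1}}{(1+Xb)^{2\beta+1}}\,db\le\frac Cx.$$
On the region $b>3/4$, we have $K^2(1+Xb)^{-2\beta-1}\le C$. If $a\le1/2$, then $\delta\ge1/16$, and the contribution is at most $C/x$. If $a>1/2$, apply (A.7) with $w=1-a$ and $\xi=\alpha$ to get the same bound.

Steps 5 and 6 show that regret is at most $C_2/x$, for a constant $C_2\ge1$. Taking $x=C_2/\epsilon$ in Step 4 proves the upper bound. □

**Proof of Corollary 1:** For fixed $T$, Theorem 1 says that $M^*(k,T,1/x)$ is of order $\psi(x)=x+\min(k,x^\beta)x^{1/S_T}$. We have $\psi(\lambda x)\ge\lambda^{1/S_T}\psi(x)$ for $\lambda\ge1$. Since $\beta+1/S_T=S_{T+1}/S_T$, the number
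$$x_M=\min\big\{M,\max\{(M/k)^{S_T},M^{S_T/S_{T+1}}\}\big\}$$
satisfies $M\le\psi(x_M)\le2M$. It diverges with $M$, uniformly in $k$. Hence $R^*$ is of order $1/x_M$. □

**Proof of Corollary 2:** Put $x=1/\epsilon$. Since $x^\beta\varphi_T(x)\ge x$, Theorem 1 gives $M^*\asymp x^\beta\varphi_T(x)$, uniformly in $T$. For $\beta\ne1$, it follows that
$$\frac{M^*(k,T,\epsilon)}{M^*(k,\infty,\epsilon)}\asymp x^{1/S_T-\max(1-\beta,0)}=\exp\Big(\frac{|\beta-1|\log x}{e^{T|\log\beta|}-1}\Big).$$
A ratio of at most $\Lambda$ requires $e^{T|\log\beta|}\ge c_\Lambda\log x$. For large $\Lambda$, the condition $e^{T|\log\beta|}\ge1+\log x$ is sufficient.

For $\beta=1$, the ratio is of order $\min_{t\le T}\tau e^{1/\tau}$, where $\tau=t/\log x$. This expression diverges as $T/\log x\to0$ and is bounded at $T=\lceil\log x\rceil$. □

### A.4 Proof of Theorem 2

In this subsection, constants may depend on $T$, $\gamma$ and any other quantity held fixed. Let $\Phi$ be the standard normal distribution function. The assumption on $\gamma$ implies that both $k/(M/k)^{T-1}$ and $(M/k)^T/k$ grow at least as fast as a positive power of $M$.

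For the lower bound, put $\tau=1+M/((k-1)T)$ and $L=\tau^T$, so that $L\sim(M/(kT))^T$. Fix $\Lambda>2(T+1)$. Divide $[1/(\Lambda k),\Lambda/k]$ into cells of equal length $w$, chosen so that $kw\to0$ and $w\sqrt{kL}\to\infty$. Consider a cell $I$ with right endpoint $a$.

**Step 1: a bound on the observations received by two tied treatments.**

Let $Q^{ij}$ be the law under which $u^i=u^j=a$ and the other rates are independent and uniform on $(a,1)$. Write $\bar Q$ and $\bar E$ for probabilities and expectations averaged over ordered pairs $i\ne j$. Define
$$Y^i=\frac1{T\tau}\sum_t\frac{1+m_t^i}{1+m_{t-1}^i}=\frac1{T\tau}\Big(T+\sum_t\frac{n_t^i}{1+m_{t-1}^i}\Big).$$
Sum case 2 of Lemma 1 over $i$, as in (A.3), using $g_a(m)=1/(1+m)$. This gives $\bar EY^i\le1$, and by symmetry $\bar EY^j\le1$. Also,
$$1+m_T^i\le L\,(Y^i)^T,\qquad1+m_{T-1}^i\le(T\tau Y^i)^{T-1}.$$
The first bound is the inequality of arithmetic and geometric means. The second bounds each ratio by the sum of all the ratios.

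Let $\mathcal B$ be the event that $Y^i,Y^j\le\Lambda$ and that neither treatment fails before wave $T$. This event is determined once the last wave has been assigned. Uniformly over cells,
$$\bar Q(\mathcal B^c)\le2/\Lambda+2a(T\tau\Lambda)^{T-1}=2/\Lambda+o(1).$$

**Step 2: the loss from comparing two treatments in a cell.**

Suppose that $\nu^i$ and $\nu^j$ outcomes are observed. Let $G(\nu^i,\nu^j)$ be the infimum, over randomized choice rules, of
$$\iint_{I^2}|u^i-u^j|\,P(\text{the better of the two is not chosen}\mid u^i,u^j)\,du^i\,du^j.$$
I claim that
$$G(\nu^i,\nu^j)\ge(1-o(1))\,\frac{w\sigma^2}2,\qquad\sigma^2=a\Big(\frac1{\nu^i}+\frac1{\nu^j}\Big), \tag{A.8}$$
uniformly over cells and over $\nu^i/L,\nu^j/L$ in a compact subset of $(0,\infty)$. It suffices to prove this along an arbitrary sequence of such cells and sample sizes.

Put $\lambda=\nu^i/(\nu^i+\nu^j)$, and write $(u^i,u^j)=(\bar u+(1-\lambda)h,\ \bar u-\lambda h)$. This change of variables preserves area. Pair $(\bar u,h)$ with $(\bar u,-h)$, where $h=\zeta\sigma$ and $\zeta>0$ is fixed. Since $\sigma=o(w)$, both points correspond to elements of $I^2$ for a set of $\bar u$ of length $(1-o(1))w$.

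The log likelihood ratio between the two points is affine in two binomial counts whose means diverge. By a Taylor expansion and the central limit theorem, it converges to $N(\pm2\zeta^2,4\zeta^2)$ under the two laws. Convergence is uniform in $\bar u$, because $\bar u/a\to1$ uniformly. The two error probabilities of any rule therefore sum to at least $2\Phi(-\zeta)-o(1)$. Fatou's lemma and the identity $\int_0^\infty2\zeta\Phi(-\zeta)\,d\zeta=1/2$ give (A.8).

**Step 3: the lower bound.**

Let $(u^i,u^j)\in I^2$, with the other rates uniform on $(a,1)$. A history in $\mathcal B$ contains only successes of $i$ and $j$, so it is at least as likely as under $Q^{ij}$. Given this history, the remaining information about $(u^i,u^j)$ consists of two binomial counts. Additional observations can only help, so we may raise their sample sizes to
$$\nu^i=\big\lceil L\max\{(Y^i)^T,1/(T+1)\}\big\rceil$$
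and the corresponding $\nu^j$. On $\mathcal B$, these are in the range covered by (A.8).

By convexity, $\min\{Y^{-T},T+1\}\ge T+1-TY$ for all $Y>0$. Together with Step 1, this implies
$$\bar E\big[\mathbf 1_{\mathcal B}\,L/\nu^i\big]\ge1-2(T+1)/\Lambda-o(1),$$
and likewise for $j$. The parameter sets for distinct cells and unordered pairs are disjoint up to null sets. Hence the regret $R$ of any design satisfies
$$LR\ge\Big(1-\frac{2(T+1)}\Lambda-o(1)\Big)\binom k2\sum_I(1-a)^{k-2}\,a\,w .$$
The product of $\binom k2$ and the sum converges to $\frac12\int_{1/\Lambda}^\Lambda se^{-s}\,ds$. Letting $\Lambda\to\infty$ gives $\liminf LR^*\ge1/2$.

**Step 4: a design with equal waves.**

Let $N=\lfloor M/T\rfloor$ and $\kappa=k/(N/k)^{T-1}$, so that $\kappa\ge N^c$ for large $M$. Fix $\eta\in(0,1/2)$ and a positive integer $J$ with $\kappa^{-J}=O(1/N)$. For this design, set $\ell_0=\ell_0'=0$ and, for $t\ge1$,
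$$\ell_t=\Big\lfloor\Big(\frac{(1-\eta)N}k\Big)^t\Big\rfloor,\qquad\ell_t'=\Big\lfloor\Big(\frac{\eta N}{2(J+1)k}\Big)^t\Big\rfloor .$$
In wave $t$, call a treatment *perfect* if its first $\ell_{t-1}$ outcomes contain no failure. Call it *eligible* if its first $\ell'_{t-1}$ outcomes contain at most $J$ failures. Perfect treatments are eligible, and neither status can be regained once lost.

In waves $t<T$, bring perfect treatments to at least $\ell_t$ observations and eligible treatments to at least $\ell_t'$. In wave $T$, give $\ell_T$ new observations to each perfect treatment and $\ell_T'$ to each other eligible treatment. Choose the eligible treatment with the lowest failure frequency in that wave.

Under the uniform prior, the number of failures in $n$ observations is uniform on $\{0,\dots,n\}$. The expected number of units requested in wave $t$ is thus at most
$$k\Big(\frac{\ell_t}{1+\ell_{t-1}}+\frac{(J+1)\ell'_t}{1+\ell'_{t-1}}\Big)\le(1-\eta/2)N .$$
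Requests are independent across treatments, and each is at most $(N/k)^T=N/\kappa$. By Chernoff's bound, the probability that any wave requests more than $N$ units is at most $Te^{-c\kappa}$. In that event, proceed arbitrarily. Otherwise, fill each wave to size $N$ and discard the extra outcomes.

By (A.1), the best treatment loses eligibility with probability at most $E(\ell'_{T-1}u^\circ)^{J+1}=O(1/N)$. Both exceptional events therefore contribute $o(1/\ell_T)$ to regret. The remaining regret is at most
$$k^2\iint_{a<b}(1-a)^{k-2}(b-a)\,e(a,b)\,da\,db .$$
Here $e(a,b)$ is the probability, when all requests are met, that treatments with rates $a$ and $b$ are both eligible in wave $T$ and the second does at least as well in that wave.

Substitute $a=s/k$ and $b-a=\zeta/\sqrt{k\ell_T}$. For fixed $s,\zeta>0$, both treatments remain perfect with probability tending to one, since $\ell_{T-1}=o(k)$. Since $\ell_T/k\to\infty$, the central limit theorem gives $e(a,b)\to\Phi(-\zeta/\sqrt{2s})$.

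For large $M$, we have $\ell_T'\ge c\ell_T$ and $\ell_T\ge k$, so Lemma 4 gives $e(a,b)\le2e^{-c\zeta^2/(s+\zeta)}$. Also $(1-a)^{k-2}\le e^{-s/2}$. By dominated convergence, the regret $R$ of this design satisfies
$$\limsup\ell_TR\le\int_0^\infty\!\!\int_0^\infty e^{-s}\,\zeta\,\Phi\big(-\zeta/\sqrt{2s}\big)\,d\zeta\,ds=\frac12 .$$
Letting $\eta\to0$ completes the proof. □

### A.5 Proof of Proposition 1

Let $V_t$ be the posterior mean, after wave $t$, of the second-smallest failure rate. This is a nonnegative martingale with mean $2/(k+1)$. By the maximal inequality, the event $\mathcal E=\{\max_{0\le t\le T}V_t\le4/k\}$ has probability at least $1/2$.

After $m$ observations, the posterior density of a failure rate is $1+m$ times a binomial probability, and so is at most $1+m$. Posteriors are independent across treatments. Therefore
$$p_t^d\le(1+m_{t-1}^d)\,E\big[\min_{d'\ne d}u^{d'}\,\big|\,\text{waves }1,\dots,t-1\big]\le(1+m_{t-1}^d)V_{t-1}.$$

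Put $\tau=2+8N/k$. I show by induction that on $\mathcal E$, $1+m_t^d\le\tau^t$ for all $d$ and $t\le T$. If this holds at $t-1$, then $\max_dp_t^d\le4\tau^T/k\le1/4$. Consequently $\sum_dp_t^d(1-p_t^d)\ge1/2$, and either algorithm assigns a share of at most $2p_t^d$ to treatment $d$. Allowing for rounding,
$$1+m_t^d\le2+m_{t-1}^d+\frac{8N}k(1+m_{t-1}^d)\le\tau^t.$$

On $\mathcal E$, every treatment thus ends with posterior mean failure rate at least $1/(2+m_T^d)\ge\tau^{-T}/2$. The posterior mean of the smallest failure rate is at most $V_T\le4/k\le\tau^{-T}/4$. Posterior regret is therefore at least $\tau^{-T}/4$ on $\mathcal E$, and it is nonnegative elsewhere. Taking expectations proves the claim. □
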